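# Localizing the Human-to-LLM Boundary via Next-Token Prediction: Sharp Limits for All Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing optimality theory for segmenting human–LLM text is conditional on a fixed detector. We remove this restriction for documents in which a human prefix of uniformly random length is continued by an autoregressive LLM. The LLM can be queried, and its next-token law depends only on the preceding text. The human text may have any distribution.

Let $\varepsilon$ be the number of nats per token by which a predictor of bounded cost can beat the LLM's log-loss on human text. Up to polynomial overhead in cost and terms that vanish for long documents, no segmenter places the boundary in an interval of $w$ tokens with probability above $1-e^{-w\varepsilon}$. This curve cannot be improved. Conversely, for every human and LLM, the best coverage is determined up to absolute constants by the best gain of a predictor whose likelihood ratio is bounded over $w$ tokens. When no token carries much evidence, the best probability of finding the exact boundary equals $\varepsilon$ to first order. Finally, a likelihood-ratio scan based on any predictor with nearly optimal log-loss is nearly optimal among all segmenters of comparable cost. If pseudorandom generators exist, the limit fails for the opposite, LLM-to-human boundary.

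## 1 Introduction

Documents are now often begun by a person and continued by a large language model (LLM). Finding where the LLM took over is the basic case of authorship segmentation and a standard benchmark task [2].

Li, Zhu, Li and Shi [1] treat segmentation as change point detection. They score each sentence with a detector $\phi$ and prove that a weighted CUSUM procedure is minimax optimal for independent or weakly dependent scores. They note that their lower bound is conditional on $\phi$. It does not constrain a better detector, or a network that reads the whole document.

This leaves two questions. How accurately can *any* feasible method find the boundary, and which detector should be used? A lower bound based on the divergence between human and LLM text does not settle them, because much of that divergence may be inaccessible to efficient algorithms.

We answer both questions for the human-to-LLM boundary, in terms of next-token log-loss. The boundary is uniformly distributed, the LLM is a queryable autoregressive model, and costs are compared up to polynomial overhead. No independence, mixing or stationarity is assumed. Our **contributions** are as follows.

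- We turn any segmenter into a language model that beats the LLM by an explicit amount on *every* document (Theorem 1). This gives a *detector-free lower bound* that is sharp at every interval width (Theorem 2).
- We prove a *converse* for every pair of sources. Localization and prediction with locally bounded likelihood ratios are equivalent up to absolute constants. For exact localization with weak evidence per token, the constant tends to one (Theorem 3).
- We identify an *optimal detector*. A predictor with nearly minimal log-loss on human text, followed by a likelihood-ratio scan, nearly matches every segmenter of comparable cost (Theorem 4).
- We extend the lower bound to each human-to-LLM boundary in a draft with several overwritten passages (Corollary 5). Under a standard cryptographic assumption, it fails for LLM-to-human boundaries (Proposition 6).

**Literature review.** Work following [1] treats scores that are not sub-Gaussian [3] and token-level attribution [4]. Limits for locating watermarks under a mixing condition appear in [5]. For classifying whole documents with unlimited computation, Varshney, Keskar and Socher [6] relate the error exponent to cross-entropy.

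The closest computational results descend from Yao's hybrid argument [7]. Alvarez-Melis, Garg and Kalai [8] convert a distinguisher with advantage $a$ into a log-loss gain of $a^2/2$, and prove a converse for bounded likelihood ratios. Cao and Vempala [9] treat distinguishers that read a window of tokens. A quadratic conversion gives neither the linear law at low coverage nor the logarithmic law at high coverage that we obtain. Appendix A credits the other ideas we use.

## 2 Preliminaries

**Problem setup.** A document is a string of $N\ge3$ tokens from a vocabulary of size $V\ge2$, and $[N]=\{1,\dots,N\}$. A language model $q$ specifies positive next-token probabilities $q(\cdot\mid x_{<t})$ for every prefix. The LLM is a language model $m$. Human text has an arbitrary law $h$.

The boundary $\tau$ is uniform on $[N]$. The first $\tau$ tokens are copied from an independent draft with law $h$, and the rest are sampled from $m$. In particular, $m$ sees the preceding text but is not told $\tau$. A lower bound for uniform $\tau$ is also a minimax lower bound.

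We write $\mathbb E_h$ for expectation over a fully human document. We write $\mathbb E_t$ and $\mathbb P_t$ when $x_{\le t}$ is fixed, later tokens are sampled from $m$, and any algorithm uses fresh random bits.

A *segmenter of width $w$* maps a document to an interval $\widehat I\subseteq[N]$ of at most $w$ positions. Its *coverage* is
$$
\mathbb P(\tau\in\widehat I)=\frac1N\sum_{t=1}^N\mathbb E_h f_t,\qquad f_t=f_t(x_{\le t})=\mathbb P_t(t\in\widehat I).
$$

**Prediction gain.** We call a competing language model $q$ a *predictor*, and set
$$
L_0=1,\qquad L_t=\prod_{i\le t}\frac{q(x_i\mid x_{<i})}{m(x_i\mid x_{<i})},\qquad \operatorname{gain}(q)=\frac1N\,\mathbb E_h\log L_N .
$$
The gain is the LLM's log-perplexity on human text minus that of $q$. Under $m$, the process $L_t$ is a martingale, so Ville's inequality gives
$$
\mathbb P_t\Big(\max_{i\ge t}L_i\ge y\Big)\le L_t/y,\qquad y>0. \tag{1}
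$$

**Computational cost.** An algorithm has cost $T$ if it is a circuit of size at most $T$ that may query $m$. We take $T$ large enough to read a document and make one query. Segmenters may be randomized. Predictors are deterministic and return the next-token distribution at any prefix. We suppress rounding errors, which can be made exponentially small at polynomial cost.

Define
$$
p_T(w)=\text{best coverage at width } w \text{ and cost } T,\qquad \varepsilon_T=\text{best gain at cost } T .
$$
Then $0\le\varepsilon_T\le \mathrm{KL}(h\|m)/N$. Throughout, $T^+=(TNV)^{C_0}$ for a sufficiently large absolute constant $C_0$.

A predictor is *$(w,c)$-bounded* if $L_t\le e^cL_s$ on every document whenever $s\le t\le s+w$. Let $\varepsilon_T(w)$ be the best gain of a $(w,2)$-bounded predictor of cost $T$.

## 3 Methodology: From segmentation to prediction and back

**From a segmenter to a predictor.** The idea is to sample the next token from the LLM, conditionally on the segmenter attributing that token to the human.

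We allow weighted intervals, following [1]. Let $\omega_t=\omega_t(x_{\le t})\ge0$ be arbitrary weights, and suppose that the segmenter's output always satisfies
$$
\sum_{t\in\widehat I}\omega_t\le W. \tag{2}
$$
Ordinary width $w$ corresponds to $\omega_t=1$ and $W=w$.

Put $\Omega_t=\sum_{i\le t}\omega_i$ and fix an offset $U\in[0,1)$. Call $t$ *marked* if $(\Omega_{t-1},\Omega_t]$ meets the grid $W(U+\mathbb Z)$. By (2), $\widehat I$ contains at most one marked position. Let $\rho$ be that position, with $\rho=0$ if there is none.

> **Algorithm 1** (next-token sampler $q_U$).
> **Input:** a prefix $x_{<t}$, a segmenter, an offset $U$ and $\eta\in(0,1)$.
> 1. Complete the document with $m$, run the segmenter and compute $\rho$.
> 2. Accept if $\rho\ge t$. Otherwise accept with probability $\eta$.
> 3. On acceptance, output token $t$ of the completion. On rejection, return to Step 1.

The expected number of trials is at most $1/\eta$. The algorithm uses no information about $h$.

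**From a predictor to a segmenter.** We use two rules based on the cumulative score $\log L_t$.

The *threshold rule* draws an independent exponential variable $\xi$ with rate $\lambda$ and computes
$$
\widehat\tau=\min\Big\{t\ge0:\ \log L_t\ge\max_{0\le i\le N}\log L_i-\xi\Big\}. \tag{3}
$$
It returns $\{\widehat\tau,\dots,\widehat\tau+w-1\}\cap[N]$.

For the second rule, let $\psi:\mathbb Z\to[0,1]$ vanish outside $w$ consecutive integers. We call $\psi(\widehat\tau-\tau)$ a *reward of range $w$*. The *scan rule* is
$$
\widehat\tau_q\in\arg\max_{j\in\mathbb Z}\ \sum_{t=1}^N\psi(j-t)L_t . \tag{4}
$$
It would be the Bayes rule if human text had law $q$. Indicator rewards give coverage. The reward $\psi(j)=(1-|j|/b)_+$ corresponds to the loss $\min\{|\widehat\tau-\tau|,b\}$. For one true and one estimated boundary away from the ends, this loss is proportional to the WindowDiff metric used in [1].

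## 4 Theory

Our main findings are the following.

- ***Lower bound.*** Theorems 1 and 2 show that accurate localization forces a proportionate improvement in log-loss.
- ***Attainability.*** Theorem 3 converts such an improvement back into localization.
- ***Optimality.*** Theorem 4 shows that once little log-loss remains to be gained, little localization accuracy remains to be gained.

**Detector-free lower bound.** The first theorem holds document by document and does not involve $h$.

**Theorem 1 (Segmenters yield predictors).** *Let a segmenter satisfy (2), let $\eta\in(0,1)$, and let $U$ be uniform on $[0,1)$. For every document $x$,*
$$
\mathbb E_U\log\frac{q_U(x)}{m(x)}\ \ge\ \sum_{t=1}^N\frac{\omega_t}{W}\log\frac1{1-(1-\eta)f_t}\ -\ \log\frac1\eta . \tag{5}
$$

The penalty $\log(1/\eta)$ is paid only once for the whole document. This is what makes the next bound sharp.

**Theorem 2 (Limit for all segmenters).** *Let $\bar\varepsilon=\varepsilon_{T^+}+(1+\log N)/N$. For all $h$, $m$, $T$ and $w\in[N]$,*
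$$
p_T(w)\le1-e^{-w\bar\varepsilon}+\frac1N. \tag{6}
$$
*Conversely, for every $\varepsilon>0$ there are $h$ and $m$ such that $\varepsilon_T\le\varepsilon$ for all $T$, while a polynomial-cost segmenter has coverage at least $1-e^{-w\varepsilon}$ for every $w$.*

An interval with coverage $1-\delta$ must therefore have width
$$
w\ge\frac1{\bar\varepsilon}\log\frac1{\delta+1/N}.
$$
Suppose, for example, that no predictor of cost $T^+$ beats the LLM by more than $0.05$ nats per token. On long documents, every cost-$T$ method then needs about 60 tokens for a 95% interval, and finds the exact boundary at most about 5% of the time.

The lower bound of [1] has the same form, with the information in one detector's scores in place of $\bar\varepsilon$. Here the detector is unrestricted. An upper bound on $\varepsilon_{T^+}$ for real text would be an empirical hypothesis, but the reduction is unconditional: a segmenter that violates the conjectured limit yields a predictor that refutes the hypothesis.

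**Equivalence of localization and prediction.** A large gain concentrated in one place helps little with boundaries elsewhere. This is the only obstacle to a converse.

**Theorem 3 (Equivalence).**

*(a) For all $h$, $m$, $T$ and $w\in[N]$,*
$$
p_T(w)\le2w\Big(\varepsilon_{T^+}(w)+\frac1N\Big),\qquad p_{T^+}(w)\ge\frac w8\Big(\varepsilon_T(w)+\frac1N\Big).
$$

*(b) Suppose that $c>0$ and $h(v\mid x_{<t})\le e^c\,m(v\mid x_{<t})$ for every token $v$ and every prefix of positive $h$-probability. Then*
$$
p_T(1)\le\varepsilon_{T^+}+\frac{2+\log N}N,\qquad p_{T^+}(1)\ge(1-2\sqrt c)\,\varepsilon_T .
$$

Part (a) holds for each pair of sources, with no worst case taken over them. Part (b) concerns an LLM that never greatly underestimates a human token. When $c$ is small and the gain is much larger than $(\log N)/N$, *the best exact-boundary accuracy equals the recoverable log-perplexity gap* to first order, up to polynomial overhead.

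**An optimal detector.** The next theorem loses no constant factor in accuracy and requires no boundedness.

**Theorem 4 (Optimality of the scan).** *Let $q$ be any predictor of cost $T$, let $\psi$ be a reward of range $w$, and put*
$$
z=w\Big(\varepsilon_{T^+}-\operatorname{gain}(q)+\frac2N\Big).
$$
*For all $h$ and $m$, every estimator $\widehat\tau$ of cost $T$ satisfies*
$$
\mathbb E\,\psi(\widehat\tau-\tau)-\mathbb E\,\psi(\widehat\tau_q-\tau)\le\min_{k\in\{1,2,\dots\}}\Big\{\frac{34+14\log k}{k}+kz\Big\}. \tag{7}
$$
*For $z\le1/2$, the right side is at most $C\sqrt{z\log(1/z)}$ for an absolute constant $C$. It cannot be replaced by any function that is $o(\sqrt z)$ as $z\to0$.*

The predictor $q$ may be far from $h$. It only has to be close in log-loss to the best predictor of cost $T^+$, a criterion that involves human text alone. If that gap is $o(1/w)$ and $w=o(N)$, then no cost-$T$ architecture improves on (4) by more than $o(1)$, even if it reads in both directions and is trained on labelled boundaries. The same $q$ serves all rewards of range at most $w$.

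Such a predictor exists whenever log-loss levels off as cost grows. For instance, set $T_0=T$ and $T_{j+1}=T_j^+$. By telescoping, some $j<J$ satisfies $\varepsilon_{T_{j+1}}-\varepsilon_{T_j}\le\mathrm{KL}(h\|m)/(NJ)$.

**Extension to several boundaries.** Consider a draft $Y\sim h$ in which $m$ overwrites some positions from left to right, each time conditioning on the current prefix. This models the semi-synthetic experiments of [1].

Fix the authorship outside a stretch $(a,b]$ of length $n\ge3$. Let $(a,\tau]$ be human and $(\tau,b]$ be LLM-written, with $\tau$ uniform on $(a,b]$. The *context* $\mathcal C$ consists of $X_{\le a}$ and the retained human tokens after $b$.

**Corollary 5.** *In this model, the coverage of any segmenter of width $w$ and cost $T$ obeys (6) with $n$ in place of $N$, where $\varepsilon_{T^+}$ is replaced by the largest value of*
$$
\frac1n\,\mathbb E\log\frac{q(Y_{(a,b]}\mid\mathcal C)}{m(Y_{(a,b]}\mid X_{\le a})}
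$$
*over predictors of cost $T^+$ that are shown $\mathcal C$.*

**The direction of the boundary.** Our reductions simulate the text after the boundary, which is possible because the LLM wrote it. The next result shows that this asymmetry is real.

**Proposition 6.** *Suppose that pseudorandom generators of polynomial stretch, secure against polynomial-size circuits, exist. For $N=n^2\to\infty$ there are efficiently samplable $h$ and $m$ with the following properties.*

1. *Fully human and fully LLM-written documents can be distinguished in polynomial time with error at most $2^{n-N}$.*
2. *For every polynomial $T$, we have $\varepsilon_T=O(N^{-1/2})$ and $p_T(w)\le w/N+O(N^{-1/2})$.*
3. *If the LLM instead overwrites the first $\tau$ tokens of the draft, a polynomial-time segmenter of width $w$ has coverage at least $1-2^{-w}-N^{-1/2}$.*

Thus (6) fails for the reverse boundary. The example also shows that almost perfect classification of documents need not permit any useful localization of where the LLM starts.

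## 5 Conclusion

Finding where an LLM takes over is, quantitatively, the problem of predicting human text better than that LLM. This gives a sharp limit for all detectors and identifies a nearly optimal one. The results require query access to a generator whose law does not depend on where its turn began. The polynomial overheads have not been optimized, and we report no experiments.

## A Additional literature review

**Change point detection.** Likelihood-based localization goes back to Hinkley [10], and (4) is the usual Bayes rule with $q$ substituted for $h$. Optimal rates for mean changes are given in [11], and rates attained with an oracle likelihood ratio in [12]. Saha and Ramdas [13] build confidence sets from Ville's inequality, which is also the basis of (3). What is new here is the comparison with all algorithms of a given cost, using a predictor that may be badly misspecified.

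**Martingales and computation.** Identity (8) below is a discrete multiplicative decomposition [14] of the Azéma supermartingale of a random time; see [15, 16]. We apply it to the output of a segmenter. The relation between martingale maxima and entropy behind Theorem 3(b) is familiar from the $L\log L$ inequalities of Doob and Gundy. Measuring computational information by attainable log-loss is in the spirit of [17]. The aim of having one predictor serve many losses comes from [18].

## B Proofs

### B.1 Two lemmas

"Polynomial" below means polynomial in $T$, $N$ and $V$.

**Lemma 7 (Simulation).** *Let $q(v\mid x_{<t})\propto m(v\mid x_{<t})\Psi_t(x_{<t},v)$. Suppose that $\Psi_t>0$ is a nonnegative combination of polynomially many expectations of $[1/N,3]$-valued variables. Suppose also that, given the prefix, the coefficients can be computed and the variables sampled at polynomial cost. Then some predictor $\widehat q$ of polynomial cost satisfies*
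$$
\big|\log\widehat q(v\mid x_{<t})-\log q(v\mid x_{<t})\big|\le\frac1{4N}\quad\text{for all } t,\ x_{<t},\ v .
$$

*Proof.* Replace each expectation by an average of $M$ samples. By Hoeffding's inequality, its error exceeds $1/(16N^2)$ with probability at most $2\exp\{-M/(1152N^4)\}$. There are at most $2V^N$ prefixes. For a polynomial $M$, a union bound therefore gives one choice of random bits that works for every prefix and every expectation. Build these bits into the circuit. Each $\Psi_t$, and hence each normalizing constant, is then correct within a factor $e^{\pm1/(8N)}$. ∎

**Lemma 8 (Threshold rule).** *If $q$ is $(w,c)$-bounded, the rule (3) has coverage at least*
$$
\frac{1-e^{-\lambda c}}{(1+\lambda)c}\Big(w\operatorname{gain}(q)-\frac{(w-1)c}N\Big).
$$

*Proof.* Let $R_t=\max_{0\le i\le t}\log L_i$ and $G_t=R_t-R_{(t-w)_+}$. Boundedness gives $0\le G_t\le c$.

Fix $\tau=t$ and the human prefix, and put $O=R_N-R_t$. If $O\le\xi$, then $\widehat\tau\le t$. If $\xi<O+G_t$, then $\widehat\tau>t-w$. By (1), $\mathbb P_t(O>y)\le e^{-y}$, so $\mathbb E_te^{-\lambda O}\ge1/(1+\lambda)$. Hence
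$$
f_t\ge\mathbb P_t(O\le\xi<O+G_t)\ge\frac{1-e^{-\lambda G_t}}{1+\lambda}\ge\frac{1-e^{-\lambda c}}{(1+\lambda)c}\,G_t,
$$
where the last step uses concavity. Finally,
$$
\sum_{t=1}^NG_t=\sum_{t=N-w+1}^NR_t\ge wR_N-(w-1)c\ge w\log L_N-(w-1)c .
$$
Take $\mathbb E_h$ and divide by $N$. ∎

### B.2 Proofs for Theorems 1–3

*Proof of Theorem 1.* Fix $U$ and define
$$
Z_t=\eta+(1-\eta)\mathbb P_t(\rho>t),\qquad \widetilde Z_t=\eta+(1-\eta)\mathbb P_t(\rho\ge t).
$$
Both lie in $[\eta,1]$, and $\mathbb E_{t-1}\widetilde Z_t=Z_{t-1}$. A trial of Algorithm 1 that proposes $x_t$ is accepted with probability $\widetilde Z_t$. Therefore
$$
q_U(x_t\mid x_{<t})=m(x_t\mid x_{<t})\,\widetilde Z_t/Z_{t-1}.
$$
The likelihood ratio of $q_U$ is then
$$
L_t=\prod_{i\le t}\frac{\widetilde Z_i}{Z_{i-1}}=\frac{Z_t}{Z_0}\prod_{i\le t}\frac{\widetilde Z_i}{Z_i}. \tag{8}
$$

Whether $i$ is marked is determined by $x_{\le i}$. Moreover, $\rho=i$ exactly when $i$ is marked and $i\in\widehat I$. Thus
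$$
\widetilde Z_i-Z_i=(1-\eta)f_i\,\mathbf 1\{i\text{ marked}\}.
$$
Since $\widetilde Z_i\le1$, a marked position has $Z_i/\widetilde Z_i\le1-(1-\eta)f_i$. An unmarked position has $Z_i=\widetilde Z_i$. Using $Z_N/Z_0\ge\eta$ in (8), we obtain
$$
\log L_N\ge\sum_{i\text{ marked}}\log\frac1{1-(1-\eta)f_i}-\log\frac1\eta .
$$

Now average over $U$, on which $f_i$ does not depend. If $\omega_i\le W$, position $i$ is marked with probability $\omega_i/W$. If $\omega_i>W$, then $f_i=0$ by (2). This proves (5). ∎

*Proof of Theorem 2.* Take a segmenter of cost $T$, width $w$ and coverage $p$. Apply $\mathbb E_h$ to (5) with unit weights. The function $f\mapsto-\log(1-(1-\eta)f)$ is convex, so some offset $U$ satisfies
$$
\operatorname{gain}(q_U)\ge\frac1w\log\frac1{1-(1-\eta)p}-\frac{\log(1/\eta)}N. \tag{9}
$$
For $\eta\ge1/N$, Lemma 7 applies with $\Psi_t=\widetilde Z_t$. It gives a predictor of cost $T^+$ and loses at most $1/(4N)$ in gain. Taking $\eta=1/N$ yields $(1-1/N)p\le1-e^{-w\bar\varepsilon}$, which implies (6).

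For sharpness, let the human write only zeros. Let $m$ write independent bits, each equal to zero with probability $e^{-\varepsilon}$. Since $q(0^N)\le1$, every predictor has gain at most $\varepsilon$. Output the $w$ positions preceding the first one, placing a fictitious one at $N+1$. This misses $\tau$ only if the LLM begins with $w$ zeros, which has probability at most $e^{-w\varepsilon}$. ∎

*Proof of Theorem 3.* (a) Use (9) with $\eta=1/2$. Any $w$ consecutive positions contain one mark, so (8) gives $L_t/L_s\le4$ for $s\le t\le s+w$. After Lemma 7, this ratio is at most $4e^{1/4}<e^2$, so the predictor is $(w,2)$-bounded. Its gain is at least
$$
\frac p{2w}-\frac{\log2+1/4}N\ge\frac p{2w}-\frac1N.
$$
This proves the first inequality.

Lemma 8 with $c=2$ and $\lambda=1$ gives $p_{T^+}(w)\ge\frac w5(\varepsilon_T(w)-2/N)$. A fixed interval gives $p_{T^+}(w)\ge w/N$. Averaging these bounds with weights $5/8$ and $3/8$ proves the second inequality.

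(b) The first inequality follows from (6). For the second, we show that any predictor $q$ can be made $(1,c)$-bounded without reducing its gain. At each prefix, set
$$
q'(v)=\min\{e^cm(v),\ \nu q(v)\},
$$
with $\nu\ge1$ chosen to make the total mass one. Such a $\nu$ exists by continuity and can be found by sorting the ratios $q(v)/m(v)$.

The function $D(v)=q(v)/q'(v)-1/\nu$ is nonnegative. It is positive only where $q'(v)=e^cm(v)\ge h(v)$. Hence
$$
\sum_vh(v)\frac{q(v)}{q'(v)}=\frac1\nu+\sum_vh(v)D(v)\le\frac1\nu+\sum_vq'(v)D(v)=1 .
$$
Jensen's inequality gives $\operatorname{gain}(q')\ge\operatorname{gain}(q)$. Apply Lemma 8 to $q'$ with $w=1$ and $\lambda=c^{-1/2}$. Its prefactor is
$$
\frac{1-e^{-\sqrt c}}{\sqrt c\,(1+\sqrt c)}\ge\frac{1-\sqrt c/2}{1+\sqrt c}\ge1-2\sqrt c .\qquad ∎
$$

### B.3 Proof of Theorem 4

We turn any advantage of $\widehat\tau$ over the scan into an improvement of $q$. For $t\in[N]$, put
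$$
\alpha_t=\psi(\widehat\tau-t),\qquad\beta_t=\psi(\widehat\tau_q-t),\qquad d_t=\mathbb E_t(\alpha_t-\beta_t)\in[-1,1].
$$
The left side of (7) is $\Delta=N^{-1}\sum_t\mathbb E_hd_t$. By (4), on every document,
$$
\sum_tL_t\alpha_t\le\sum_tL_t\beta_t. \tag{10}
$$

Fix $k$, and write $\kappa=(34+14\log k)/k$ and $\ell=kw$. We may assume $\kappa\le1$ and $\ell\le N$, since otherwise $\kappa+kz\ge1\ge\Delta$. Define
$$
S_t=\sum_{i=1}^tL_i,\qquad r=\frac1{wk^2},\qquad F_t=L_t+rS_t .
$$
The sum $S_t$, of Shiryaev–Roberts type, handles stretches where $L_t$ lies far below its earlier values.

Partition $[N]$ into $\lceil N/\ell\rceil$ consecutive blocks of length at most $\ell$. For a block $I=(s,s']$, let $H=\ell^{-1}\sum_{t\in I}d_t\in[-1,1]$. Steps One to Three prove that, for every prefix $x_{\le s}$,
$$
\mathbb E_s\big[F_{s'}e^H\big]\le(1+\kappa)F_s. \tag{11}
$$

*Step One: linearization.* Put $a_t=\exp(\ell^{-1}\sum_{s<i<t}d_i)\le e$ for $t\in I$, and $a_t=0$ otherwise. Since $e^y-1\le y+y^2$ for $|y|\le1$,
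$$
e^H=1+\sum_{t\in I}a_t\big(e^{d_t/\ell}-1\big)\le1+\frac e\ell+\frac1\ell\sum_{t\in I}a_td_t .
$$
Multiply by $L_{s'}$ and take $\mathbb E_s$. The quantities $a_t$, $d_t$ and $L_t$ depend only on $x_{\le t}$, and $L$ is a martingale. Therefore
$$
\mathbb E_s[L_{s'}e^H]\le\Big(1+\frac ek\Big)L_s+\frac{\mathbb E_s\Xi}\ell,\qquad\Xi=\sum_ta_tL_t(\alpha_t-\beta_t). \tag{12}
$$

The increments of $a$ satisfy $|a_{u+1}-a_u|\le c_u$ for deterministic numbers $c_u$. We may take $c_s=1$, $c_{s'}=e$, $c_u=e/\ell$ for $s<u<s'$, and $c_u=0$ otherwise. Thus $\sum_uc_u\le7$.

*Step Two: a pointwise bound.* For $s\le u\le\min\{s',N-1\}$, let
$$
\Gamma_u=\min\Big\{S_u,\ w\max_{t>u}L_t\Big\}+Q_u,\qquad Q_u=\sum_{s<t\le N,\ |t-u|<w}L_t .
$$
We claim that
$$
\Xi\le\sum_uc_u\Gamma_u. \tag{13}
$$

Let $\Lambda=\sum_{t\in I}L_t\alpha_t$. If $\Lambda=0$, then $\Xi\le0$ and the claim holds. Otherwise, (10) shows that $\beta$ has nonempty support in $[N]$. Let $t^+$ maximize $a_t$ over $I\cap\operatorname{supp}\alpha$, and let $t^-$ be the smallest minimizer of $a_t$ over $\operatorname{supp}\beta$. By (10),
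$$
\Xi\le a_{t^+}\Lambda-a_{t^-}\sum_tL_t\beta_t\le(a_{t^+}-a_{t^-})\Lambda\le\Lambda\sum_{\min(t^+,t^-)\le u<\max(t^+,t^-)}c_u .
$$
It remains to show that $\Lambda\le\Gamma_u$ for each $u$ in the last sum with $c_u>0$. Recall that each of $\alpha$ and $\beta$ is supported within $w$ consecutive positions.

- Suppose $t^-\le u<t^+$. The support of $\beta$ lies below $u+w$, so $\Lambda\le\sum_tL_t\beta_t\le S_u+Q_u$. The support of $\alpha$ lies above $u-w$, and $\Lambda$ involves only $t>s$. Hence $\Lambda\le Q_u+w\max_{t>u}L_t$.
- Suppose $t^+\le u<t^-$. The support of $\alpha$ lies below $u+w$, so $\Lambda\le S_u+Q_u$. The support of $\beta$ lies above $u-w$. It also lies above $s$: otherwise, since $a_t=0$ for $t\le s$, we would have $t^-\le s<t^+$. Hence $\Lambda\le\sum_tL_t\beta_t\le Q_u+w\max_{t>u}L_t$.

In both cases $\Lambda\le\Gamma_u$, which proves (13).

*Step Three: expectations.* By (1),
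$$
\mathbb E_u\min\Big\{S_u,\ w\max_{t>u}L_t\Big\}\le\int_0^{S_u}\min\Big\{1,\frac{wL_u}y\Big\}dy\le wL_u\Big(1+\log_+\frac{S_u}{wL_u}\Big).
$$
Since $\log_+y\le2\log k+y/k^2$, this is at most $wL_u(1+2\log k)+S_u/k^2$. We also have
$$
\mathbb E_sL_u=L_s,\qquad\mathbb E_sS_u\le S_s+\ell L_s,\qquad\mathbb E_sQ_u\le2wL_s .
$$
Using $\ell/k^2\le w$ and $1/k^2=wr$, we get $\mathbb E_s\Gamma_u\le w(4+2\log k)F_s$. Together with (12) and (13), this gives
$$
\mathbb E_s[L_{s'}e^H]\le\Big(1+\frac ek\Big)L_s+\frac{28+14\log k}k\,F_s. \tag{14}
$$

Two terms of $F_{s'}=L_{s'}+rS_s+r\sum_{t\in I}L_t$ remain. Put $H'=\ell^{-1}\sum_{t\in I}\mathbb E_t\alpha_t$. Then $H\le H'$ and $H'\in[0,1]$. Since $\sum_t\alpha_t\le w$, we have $\mathbb E_sH'\le1/k$. The inequality $e^{H'}\le1+2H'$ gives
$$
rS_s\,\mathbb E_se^H\le\Big(1+\frac2k\Big)rS_s.
$$
Finally,
$$
r\,\mathbb E_s\Big[e^H\sum_{t\in I}L_t\Big]\le er\ell L_s=\frac ekL_s .
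$$
Adding the last two bounds to (14) and using $2e<6$ proves (11).

*Step Four: the improved predictor.* For $t\in I$, set $\Psi_t=\mathbb E_t[F_{s'}e^H]$, and define $q'(x_t\mid x_{<t})\propto m(x_t\mid x_{<t})\Psi_t$. The normalizing constants telescope within the block. The likelihood ratio of $q'$ to $m$ over $I$ is therefore
$$
\frac{F_{s'}e^H}{\mathbb E_s[F_{s'}e^H]}\ge\frac{F_{s'}}{F_s}\,e^{H-\kappa},
$$
by (11). Multiply over blocks, and use $F_0=1$ and $F_N\ge L_N$. On every document,
$$
\log\frac{q'(x)}{q(x)}\ge\frac1\ell\sum_{t=1}^Nd_t-\Big(\frac N\ell+1\Big)\kappa. \tag{15}
$$

We next check the cost of $q'$. Let $\mathbb E_t^{(i)}$ denote expectation when tokens $t+1,\dots,i$ are drawn from $q$ and later tokens from $m$. A change of measure gives
$$
\Psi_t=L_t\,\mathbb E_t^{(s')}e^H+rS_t\,\mathbb E_te^H+rL_t\sum_{i=t+1}^{s'}\mathbb E_t^{(i)}e^H .
$$
By the sampling argument of Lemma 7, each $d_t$ has a $[-1,1]$-valued approximation of polynomial cost with uniform error at most $1/(16N)$. Substituting these approximations changes each log-probability of $q'$ by at most $1/(8N)$. Lemma 7 then applies. The result is a predictor of cost $T^+$ whose log-probability of any document is within $1$ of that under $q'$.

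Taking $\mathbb E_h$ in (15), we obtain
$$
N\big(\varepsilon_{T^+}-\operatorname{gain}(q)\big)\ge\frac N\ell(\Delta-\kappa)-\kappa-1 .
$$
Since $\kappa\le1$, this gives $\Delta\le\kappa+kz$, which is (7). For $z\le1/2$, take $k=\lceil\sqrt{z^{-1}\log(1/z)}\,\rceil$.

*Step Five: the square root is necessary.* Let $\theta$ be small, let $N\ge\theta^{-2}$ be even, and take $\psi=\mathbf 1_{\{0\}}$. Under each of $h$, $m$ and $q$, let the tokens be independent bits with the following probabilities of a one.

| | $h$ | $m$ | $q$ |
|---|---|---|---|
| odd positions | $0$ | $1-\theta^2$ | $\theta^2$ |
| even positions | $(1+\theta)/2$ | $1/2$ | $(1-\theta)/2$ |

Then $z\le\mathrm{KL}(h\|q)/N+2/N=O(\theta^2)$.

Suppose $\tau\in\{2i-1,2i\}$. The value $L_{2i-1}$ exceeds all earlier values. With probability $1-O(\theta^2)$, the next odd token, if there is one, equals one, and by (1) the process never returns to the level $L_{2i}$. On this event the scan chooses $2i$ if $X_{2i}=0$, and $2i-1$ otherwise. Its accuracy is $\frac12-\frac\theta4+O(\theta^2)$.

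Now consider the efficient rule that finds the pair preceding the first odd-position one, or the last pair if there is none, and makes the opposite choice. Its accuracy is $\frac12+\frac\theta4+O(\theta^2)$. The difference is $\theta/2+O(\theta^2)$, which is at least a constant multiple of $\sqrt z$. ∎

## C Extensions to several boundaries and the reverse direction

*Proof of Corollary 5.* Given $\mathcal C$ and the tokens in $(a,b]$, the rest of the document can be generated with its correct conditional law by querying $m$. Compose the segmenter with this simulation and intersect its output with $(a,b]$. This gives a polynomial-cost segmenter for $n$-token documents with auxiliary input $\mathcal C$.

Given $\mathcal C$, $\tau$ and $Y_{(a,\tau]}$, the tokens in $(\tau,b]$ are sampled from $m$. Theorem 1 therefore applies for each value of $\mathcal C$. Average (5) over $(\mathcal C,Y_{(a,b]})$ and follow the proof of Theorem 2 with $\eta=1/n$. The union bound in Lemma 7 acquires a factor of at most $V^N$ for the context, so its cost remains polynomial. ∎

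*Proof of Proposition 6.* Let $G:\{0,1\}^n\to\{0,1\}^{N-n}$ be a pseudorandom generator. The human draft is $(G(K),K)$ for a uniform seed $K$, and $m$ writes fair bits.

1. Check whether the first $N-n$ bits equal $G$ applied to the last $n$ bits. A human document always passes, and an LLM document passes with probability $2^{n-N}$.

2. For any predictor, $\log L_N\le n\log2+\log_+L_{N-n}$. The statistic $N^{-1}\log_+L_{N-n}$ lies in $[0,1]$ and is efficiently computable. Under fair bits its mean is at most $1/N$, because $\log_+y\le y$. Pseudorandomness gives $\varepsilon_T\le(n\log2+1)/N$ plus a negligible term.

   On the event $\tau\le N-n$, the pair $(\tau,X)$ is computationally indistinguishable from one in which $X$ is uniform and independent of $\tau$. This event therefore contributes at most $w/N$, plus a negligible term, to the coverage. Its complement has probability $n/N$.

3. If $\tau\le N-n$, the seed is intact and the draft can be reconstructed. Let $j\le\tau$ be the last position at which the document differs from the draft, with $j=0$ if there is none. The interval $\{j,\dots,j+w-1\}\cap[N]$ misses $\tau$ only if the last $w$ LLM bits all agree with the draft. This has probability at most $2^{-w}$. ∎
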